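# Möbius Ladder Relaxations of Arbitrary Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every integer program has an acyclic subdigraph relaxation of polynomial dimension in which all of its $\{0,\frac12\}$-Chvátal-Gomory cuts become Möbius ladder inequalities, in the original sense of Grötschel, Jünger and Reinelt. The ladders are *twofold*: no arc lies on more than two of their dicycles. Polynomial time superclass separation is therefore possible for twofold ladders if and only if it is possible for the $\{0,\frac12\}$-cuts of all integer programs. It is impossible if learning parity with noise rate about $1/(5\sqrt n)$ is hard. Without any assumption, no linear or semidefinite relaxation of polynomial size implies these inequalities. For unrestricted Möbius ladders, polynomial time superclass separation is possible if and only if $\mathcal P=\mathcal{NP}$.

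**Mathematics Subject Classification.** 90C10, 90C57, 68Q17

## 1 Introduction

Our subject is the separation of *Möbius ladder inequalities* for the acyclic subdigraph and the linear ordering polytope.

Grötschel, Jünger & Reinelt [1985] introduced these facets of the acyclic subdigraph polytope. A ladder is a cyclic sequence of an odd number of dicycles in which neighbors share a dipath. Dicycles that are not neighbors may share arcs too, which is known as *arc repetition*. Polynomial algorithms for important cases were found by Müller & Schulz [1995], Caprara & Fischetti [1996], and Borndörfer & Weismantel [1999]; see also Letchford [2001]. They separate *superclasses*, a device that can succeed even when exact separation is $\mathcal{NP}$-hard. The algorithm of Borndörfer & Weismantel covers all ladders without arc repetition, whatever the lengths of the dicycles. It does not cover the full class of 1985.

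We show that the missing case contains the $\{0,\frac12\}$-cuts of every integer program. Borndörfer & Weismantel use an affine map to import inequalities into the acyclic subdigraph problem. We use one to export them, and obtain the following results.

- The $\{0,\frac12\}$-closure of any system $Bx\le b$ is exactly the set of its solutions whose image under an explicit affine map satisfies all twofold ladder inequalities. Exact separation of these inequalities is thus $\mathcal{NP}$-hard, and their superclass separation is equivalent to that of arbitrary $\{0,\frac12\}$-cuts.
- No superclass of the twofold ladder inequalities is polynomial time separable, assuming that learning parity with low noise is hard. Unconditionally, no compact linear or semidefinite relaxation implies them. Both statements hold already for dicycles of length at most six.
- No superclass of all Möbius ladder inequalities is polynomial time separable unless $\mathcal P=\mathcal{NP}$.

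Section 2 fixes the definitions. Section 3 constructs the relaxation and draws the consequences for separation. Section 4 proves the lower bounds for twofold ladders, and Section 5 the one for general ladders. Section 6 carries the construction over to set packing.

## 2 Terminology

Let $D_N$ be the complete digraph on $N$ nodes and $A_N$ its arc set. The polytopes $P_{\rm ASP}$ and $P_{\rm LOP}$ in $\mathbb R^{A_N}$ are the convex hulls of the incidence vectors of the acyclic arc sets and of the linear orderings. The *antidominant* of a polytope $P\subseteq\mathbb R^d$ is $\check P:=P-\mathbb R^d_+$. We write $z(S):=\sum_{a\in S}z_a$. If $\pi$ is an affine map, the *expansion* of an inequality $a^{\rm T}z\le\alpha$ is $a^{\rm T}\pi(x)\le\alpha$.

**Möbius Ladders.** Following Grötschel, Jünger & Reinelt [1985], distinct dicycles $C_1,\dots,C_k$ (indices modulo $k$) with union $M$ form a *Möbius ladder* if:

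- (M1) $k\ge3$ is odd.
- (M2) $C_i$ and $C_{i+1}$ share a dipath $P_i$ with at least one arc.
- (M3) For each $j$, the removal of one arbitrary arc from each of $P_{j+1},P_{j+3},\dots,P_{j+k-2}$ leaves $C_j$ as the only dicycle in $M$.
- (M4) At least $(k+1)/2$ arcs must be removed from $M$ to make it acyclic.

The associated inequality $z(M)\le|M|-(k+1)/2$ is valid for $P_{\rm ASP}$ and $P_{\rm LOP}$. We denote its slack by

$$\operatorname{sl}_M(z):=\sum_{a\in M}(1-z_a)-\frac{k+1}2 .$$

A ladder is *twofold* if no arc belongs to more than two of the $C_i$. In that case (M4) holds automatically. An arc is *repeated* if it belongs to more than one of the sets $C_i\setminus P_i$.

**$\{0,\frac12\}$-Cuts.** Let $B\in\mathbb Z^{m\times n}$, $b\in\mathbb Z^m$, and $P_{\rm IP}:=\operatorname{conv}\{x\in\mathbb Z^n:Bx\le b\}$. Call a set $I$ of rows *odd* if all entries of $\sum_{i\in I}B_{i\cdot}$ are even and $\sum_{i\in I}b_i$ is odd. In terms of the slack vector $\sigma=b-Bx$, the $\{0,\frac12\}$-cuts are the inequalities

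$$\sigma(I)\ge1\qquad\text{for all odd sets } I .$$

It is $\mathcal{NP}$-complete to decide whether a given rational solution of $Bx\le b$ violates one of them (Caprara & Fischetti [1996]).

**Superclass Separation.** Consider a class of valid inequalities for a family of polyhedra $P$. We call the class *tractable* if a polynomial time routine, given an instance and a rational point, does one of two things:

- It *accepts*, which it may do only if the point satisfies the whole class.
- It returns some inequality that is valid for $P$ and violated by the point. The encoding length of this inequality is bounded by a polynomial in that of the instance.

A polynomial separation algorithm for any superclass of polynomial encoding length is such a routine. The next lemma is a standard use of the ellipsoid method; compare Carr, Fleischer, Leung & Phillips [2000].

**2.1 Lemma (Searching with a Tractable Class)**
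*Suppose that a class for $P$ is tractable. Given a rational polytope $R$ by inequalities, and a rational affine map $\varphi$, one can find in polynomial time either*

*(i) a point $\sigma\in R$ such that $\varphi(\sigma)$ satisfies the class, or*

*(ii) a system of valid inequalities for $P$ that has no solution in $\varphi(R)$.*

**Proof.** Run the nonemptiness algorithm of Grötschel, Lovász & Schrijver [1988, Theorem 6.4.1]. Answer a query $\sigma\notin R$ with an inequality of $R$. For $\sigma\in R$, call the routine on $\varphi(\sigma)$; stop with (i) if it accepts, and otherwise answer with the expansion of its output. Treat a point that the algorithm returns as a last query.

Suppose that the routine never accepts. The answers obey a length bound known in advance, and they are correct separation answers for the polyhedron that they define together with $R$. The algorithm has found no point of this polyhedron, so it is empty. This gives (ii). $\square$

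## 3 The Acyclic Subdigraph Relaxation of an Integer Program

We first describe a way to obtain Möbius ladders from set systems. We then encode the rows of an integer program in such a system.

### 3.1 Rings

A *frame* $\mathcal H$ consists of a finite set $U$ of *elements* and a family of *sets* of two or three elements, called *pairs* and *triples*. Two sets share at most one element. Each triple has a distinguished element, its *chord*, and two triples can meet only in a common chord.

The digraph $D(\mathcal H)$ has an *element arc* $a_u=(u^-,u^+)$ for each $u\in U$. For each set $K$ we fix a cyclic order and add a *connector* $(u^+,v^-)$ whenever $v$ follows $u$. This produces a dicycle $C(K)$ of length four or six. We identify elements with their element arcs.

**3.1 Lemma (Dicycles of a Frame)**
*A dicycle of $D(\mathcal H)$ that uses no connector of a pair is $C(K)$ for a triple $K$. Every dicycle contains all elements of some set.*

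**Proof.** Element arcs and connectors alternate on a dicycle. Contract the element arcs and delete the connectors of the pairs. Each nontrivial component of the result consists of directed triangles with one common node, and these triangles are its only dicycles. A dicycle that does use a connector of a pair contains both elements of that pair. $\square$

A *ring* is a cyclic sequence $K_1,\dots,K_k$ of distinct sets, with $k\ge3$ odd, of the following form. There are distinct elements $u_1,\dots,u_k$, none of them a chord, such that $K_i$ consists of $u_{i-1}$, $u_i$, and possibly a chord. Moreover, any two of the $K_i$ with the same chord are at cyclic distance at least three.

**3.2 Lemma (Rings Give Ladders)**
*Let $K_1,\dots,K_k$ be a ring and $M:=\bigcup_iC(K_i)$.*

*(i) If a set $S$ of elements meets all $K_i$ with $i\ne j$, then $M\setminus S$ contains no dicycle other than $C(K_j)$.*

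*(ii) If no chord lies in more than two of the $K_i$, then $C(K_1),\dots,C(K_k)$ is a twofold Möbius ladder.*

**Proof.** (i) Let $C$ be a dicycle in $M\setminus S$. If it uses no connector of a pair, then $C=C(K_j)$ by Lemma 3.1. Otherwise, every pair with a connector on $C$ avoids $S$ and hence equals $K_j$. If $C$ uses both connectors of $K_j$, we are done. If it uses only one, the rest of $C$ joins $u_{j-1}$ and $u_j$ through connectors of triples. Then $K_{j-1}$ and $K_{j+1}$ are triples with a common chord, contrary to the distance condition.

(ii) Take $P_i:=\{a_{u_i}\}$. The elements $u_{j+1},u_{j+3},\dots,u_{j+k-2}$ meet every set of the ring except $K_j$, so (M3) follows from (i). Each element arc lies on at most two of the dicycles, and each connector on one. $\square$

### 3.2 The Relaxation

Fix a system $Bx\le b$. Adding trivial rows, we may assume that $m\ge2$. A *chain* of length $h$ from $u$ to $v$ consists of the pairs $\{w_0,w_1\},\dots,\{w_{h-1},w_h\}$, numbered $1,\dots,h$, where $w_0=u$, $w_h=v$, and the other elements are new. We build a frame $\mathcal H$ in four steps.

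1. Take elements $o_1,\dots,o_m$ and put $o_0:=o_m$. For each row $i$, add a *bypass*, a chain of length 2 from $o_{i-1}$ to $o_i$.

2. Let $j_1,\dots,j_d$ be the columns in which row $i$ has an odd entry. Form the word
$$r_i,\ s_{j_1},\ t_{j_1},\ \dots,\ s_{j_d},\ t_{j_d},\ *,\ r_i .$$
Its positions are the *slots* of row $i$. Each slot has two elements, its *entry* and its *exit*. All exits are new elements. The entry of the first slot is $o_{i-1}$, and that of any other slot is the preceding exit. Add a *closing chain* from the last exit to $o_i$, of length 1 if $b_i$ is odd and of length 2 otherwise.

3. Join the entry of the slot $*$ in row $i$ to its exit by a chain of length 2. Call the middle element $v_i$.

4. For every two slots that carry the same letter $r_i$, $s_j$, or $t_j$, add a *coupler*. It has two chains of length 10, one from the entry to the exit of each of the two slots, and four new chords $c_{\alpha\beta}$, $\alpha,\beta\in\{0,1\}$. Insert $c_{\alpha\beta}$ into set number $\ell(\alpha,\beta)$ of the first chain and into set number $\ell(\beta,\alpha)$ of the second, where
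$$\ell(1,0)=2,\qquad \ell(1,1)=4,\qquad \ell(0,0)=7,\qquad \ell(0,1)=9 .$$

The triples in a chain are disjoint and avoid its ends, so $\mathcal H$ is a frame. If column $j$ has $d_j$ odd entries, then $D(\mathcal H)$ has $N=O(m+\sum_jd_j^2)$ nodes. We regard it as a subdigraph of $D_N$.

Next we associate acyclic arc sets with a vector $\xi\in\{0,1\}^n$. Let $e=e(\xi)\in\{0,1\}^m$ be $b-B\xi$ reduced modulo 2. Give the letters $r_i$ and $s_j$ independent uniformly random values in $\{0,1\}$. Give $t_j$ the value $s_j+\xi_j$, and the slot $*$ of row $i$ the value $e_i$. Here and in the following rules, sums are taken modulo 2. We label the elements with 0 and 1.

- Each $o_i$ gets label 0. The label of an exit is that of the entry plus the value of the slot. The last exit of row $i$ thus gets $B_{i\cdot}\xi+e_i\equiv b_i$.
- Labels alternate along bypasses and closing chains. This agrees with the labels at their ends.
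- The element $v_i$ gets label 0 if both of its neighbors have label 1, and label 1 otherwise.
- Consider a coupler whose entries have labels $\alpha,\beta$ and whose letter has value $f$. If $f=0$, all its chords get label 0, and labels alternate along both chains. If $f=1$, then $c_{\alpha\beta}$ gets label 1 and the other chords get 0. Labels again alternate, except that both chain elements in a set containing $c_{\alpha\beta}$ get 0.

The last rule is consistent. Since $\ell(\alpha,\beta)\equiv\alpha+1$, the first chain arrives at set number $\ell(\alpha,\beta)$ with label 0, and it ends with label $10-\ell(\alpha,\beta)\equiv\alpha+1$. The second chain behaves in the same way.

Each of the two pairs at $v_i$ now contains at least one element with label 1. Every other set contains exactly one.

The random values serve to hide $\xi$. Consider a coupler for $s_j$ or $t_j$. Its slots lie in different rows $i,i'$, and its entry labels are $r_i$ and $r_{i'}$ plus terms that involve no letter $r$. Hence $(\alpha,\beta,f)$ is uniform on $\{0,1\}^3$. For the coupler of $r_i$, with its slots in their natural order, the triple is $(0,b_i+r_i,r_i)$. All exits except the last one of a row have uniform labels.

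It follows that for $u\notin\{v_1,\dots,v_m\}$ the probability $\mu(u)$ of label 1 *does not depend on $\xi$*. It can be computed by inspecting at most eight cases. The element $v_i$ has label 1 with probability $(1+e_i)/2$. Setting $\mu(v_i):=\frac12$, we get

$$\mu(K)=1\qquad\text{for every set }K\text{ of }\mathcal H. \tag{1}$$

Define affine maps $\varphi:\mathbb R^m\to\mathbb R^{A_N}$ and $\pi:\mathbb R^n\to\mathbb R^{A_N}$ by $\pi(x):=\varphi(b-Bx)$ and

$$\varphi_a(\sigma):=\begin{cases}(1-\sigma_i)/2&\text{if }a=a_{v_i},\\ 1-\mu(u)&\text{if }a=a_u\text{ is any other element arc},\\ 1&\text{if }a\text{ is a connector},\\ 0&\text{otherwise.}\end{cases}$$

**3.3 Lemma (Acyclic Subdigraph Relaxation)**
*We have $\varphi(e(\xi))\in P_{\rm ASP}$ for all $\xi\in\{0,1\}^n$. Moreover, $\pi(P_{\rm IP})\subseteq\check P_{\rm ASP}$.*

**Proof.** By Lemma 3.1, deleting the elements with label 1 makes $D(\mathcal H)$ acyclic. The expected incidence vector of the remaining arcs is $\varphi(e(\xi))$. If $x$ is an integer solution and $\xi\equiv x \pmod 2$, then $b-Bx\ge e(\xi)$, and so $\pi(x)\le\varphi(e(\xi))$. $\square$

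**3.4 Theorem ($\{0,\frac12\}$-Cuts and Möbius Ladders)**

*(i) For every odd set $I$ there is a twofold Möbius ladder $M$ in $D_N$, with dicycles of length four and six, such that*
$$\operatorname{sl}_M(\varphi(\sigma))=\frac{\sigma(I)-1}2\qquad\text{for all }\sigma\in\mathbb R^m .$$
*Thus every $\{0,\frac12\}$-cut is the expansion of a Möbius ladder inequality.*

*(ii) Conversely, if $\sigma\ge0$ and $\sigma(I)\ge1$ for all odd sets $I$, then $\varphi(\sigma)$ satisfies all twofold ladder inequalities of $D_N$.*

**Proof.** (i) Every letter other than $*$ occupies an even number of slots in the rows of $I$. Match the slots of each letter in pairs, and select the corresponding couplers. Now walk from $o_0$ to $o_m$. For $i\notin I$, take the bypass. For $i\in I$, cross the slot $*$ through $v_i$ and every other slot along its selected coupler, and then take the closing chain.

Let $K_1,\dots,K_k$ be the sets on this walk. Only closing chains can have odd length, so $k\equiv\sum_{i\in I}b_i$ is odd. Each chord that occurs lies in exactly two of the sets. These belong to different chains, each of which begins and ends with a pair, so their distance is at least three. We have a ring, and Lemma 3.2 yields a twofold ladder $M$.

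Every element of the ring lies in exactly two of its sets, and $v_i$ occurs if and only if $i\in I$. By (1),
$$\sum_{a\in M}(1-\varphi_a(\sigma))=\frac12\sum_{h=1}^k\mu(K_h)+\frac{\sigma(I)}2=\frac{k+\sigma(I)}2 .$$

(ii) Let $M$ be any twofold ladder, with $k$ dicycles, and put $J:=\{i:a_{v_i}\in M\}$. Then
$$\operatorname{sl}_M(\varphi(\sigma))=\operatorname{sl}_M(\varphi(0))+\sigma(J)/2 .$$
Consider $y:=\mathbf 1-\varphi(0)\ge0$. A dicycle $C$ of $D_N$ either uses an arc outside $D(\mathcal H)$ or, by Lemma 3.1, contains a set of $\mathcal H$. In both cases $y(C)\ge1$. Since $M$ is twofold, $y(M)\ge k/2$, that is, $\operatorname{sl}_M(\varphi(0))\ge-\frac12$.

If $J$ contains an odd set, then $\sigma(J)\ge1$ and we are done. If it does not, the congruences $B_{i\cdot}\xi\equiv b_i \pmod 2$, $i\in J$, have a solution $\xi$. Then $e(\xi)$ vanishes on $J$, and Lemma 3.3 gives $\operatorname{sl}_M(\varphi(0))=\operatorname{sl}_M(\varphi(e(\xi)))\ge0$. $\square$

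### 3.3 Separation

For $\sigma\ge0$ let $\bar\sigma_i:=\min\{\sigma_i,1\}$. The vectors $\sigma$ and $\bar\sigma$ violate the same cuts. The point $\varphi(\bar\sigma)$ lies between $0$ and $\varphi(0)$, so it satisfies the bounds and the dicycle inequalities. Theorem 3.4 and the hardness result of Caprara & Fischetti give

**3.5 Corollary (Exact Separation)**
*It is $\mathcal{NP}$-hard to decide whether a point violates a twofold ladder inequality, even if it satisfies all bounds and dicycle inequalities.*

The relaxation also transfers superclasses.

**3.6 Theorem (Superclass Separation)**
*If one of the following classes is tractable, then all of them are.*

*(a) The twofold ladder inequalities with dicycles of length at most six, for $P_{\rm ASP}$.*

*(b) The $\{0,\frac12\}$-cuts of arbitrary explicitly given systems $Bx\le b$, for $P_{\rm IP}$.*

*(c) All twofold ladder inequalities, for $P_{\rm LOP}$.*

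*(d) All twofold ladder inequalities, for $P_{\rm ASP}$.*

**Proof.** (a)⇒(b). Given $x$, return a violated row if there is one. Otherwise put $\sigma:=b-Bx$ and call the routine on $z:=\varphi(\bar\sigma)$. If it accepts, $x$ satisfies all cuts by Theorem 3.4 (i).

Suppose that it returns an inequality. Replace by zero all negative coefficients, and also those of the arcs $a_{v_i}$ with $\sigma_i>1$, where $z$ vanishes. Since $P_{\rm ASP}$ is down-monotone, the new inequality is valid for $\check P_{\rm ASP}$. It is violated by $z$, and its left hand side has the same value at $\pi(x)$. By Lemma 3.3, its expansion separates $x$ from $P_{\rm IP}$.

(b)⇒(c). Apply (b) to the system of bounds, 3-dicycle inequalities, and equations $z_{ij}+z_{ji}=1$, each written as two inequalities. Its integer hull is $P_{\rm LOP}$. Triangulating a dicycle from one of its nodes writes its inequality as a sum of rows.

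For a twofold ladder, add the $k$ dicycle inequalities and the upper bounds of the arcs that lie on only one of the dicycles. This writes $2z(M)\le2|M|-k$ as a nonnegative integer combination of rows. The rows with odd multipliers form an odd set. Together with the system, its cut forces a slack of at least 1 in the combination, which is the ladder inequality.

(c)⇒(d). Let $z\in[0,1]^{A_N}$; otherwise return a bound. Apply Lemma 2.1 to $R:=\{z':z\le z'\le\mathbf 1\}$ and the identity map. In case (i), $z$ satisfies the class, because its coefficients are nonnegative. In case (ii), the inequalities found and the bounds define a polytope $L\supseteq P_{\rm LOP}$ with $z\notin\check L$. Every acyclic arc set extends to a linear ordering, so $P_{\rm ASP}\subseteq\check L$. Linear programming yields a facet of $\check L$ that cuts off $z$, and its encoding length is polynomial in $N$.

(d)⇒(a) is trivial. $\square$

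Our ladders have many repeated arcs. A bounded number of them causes no difficulty.

**3.7 Proposition (Few Repeated Arcs)**
*For fixed $r$, the inequalities of twofold ladders with at most $r$ repeated arcs are tractable for $P_{\rm ASP}$.*

**Proof.** Write $y:=\mathbf 1-z$. Borndörfer & Weismantel [1999, Theorem 3.3] separate in polynomial time over a polytope $Q\supseteq P_{\rm ASP}$ that satisfies the bounds, the dicycle inequalities, and $\sum_iy(C_i\setminus P_i)\ge(k+1)/2$ for all ladders. For a set $F$ of at most $r$ arcs, let $Q_F$ be the convex hull of the points of $Q$ that are integral on $F$. One can optimize, and hence separate, over all $Q_F$ in polynomial time.

Let $F$ be the set of repeated arcs of a twofold ladder, and let $z\in Q$ be integral on $F$. If $y(F)=0$, the above sum equals $y(M)$. Otherwise $q\ge1$ arcs of $F$ have $y_a=1$, and they meet at most $2q$ of the dicycles. Among the others we can choose at least $(k+1)/2-q$ of which no two are consecutive. These share only arcs with $y_a=0$. In both cases $y(M)\ge(k+1)/2$, so the ladder inequality is valid for $Q_F$. $\square$

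The closest earlier universality result is that of Fiorini [2006a], who turns any facet of a 0/1 polytope into some facet of an acyclic subdigraph polytope. Theorem 3.4 handles exponentially many cuts with a single map, and their images belong to one classical family. The opposite direction, the derivation of ladders as $\{0,\frac12\}$-cuts, is known from Caprara & Fischetti [1996] and Fiorini [2006b]. Node splitting is the usual passage from feedback node sets to feedback arc sets. Hiding intermediate values by random shares is a cryptographic technique; see Ishai, Sahai & Wagner [2003].

## 4 Lower Bounds for Twofold Ladders

We give a conditional bound against all separation routines and an unconditional one against compact formulations.

### 4.1 Separation Routines

A point of $P_{\rm ASP}$ has a short certificate, namely a convex combination. A violated twofold ladder inequality gives a short certificate of nonmembership. A many-one $\mathcal{NP}$-hardness proof for telling these cases apart would therefore imply $\mathcal{NP}=\text{co-}\mathcal{NP}$. We use a different hypothesis, the hardness of *learning parity with noise* in the low noise range introduced by Alekhnovich [2003].

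**Hypothesis (LPN).** Let $p:=1/(5\lceil\sqrt n\rceil)$. Choose $B\in\mathbb F_2^{3n\times n}$ and $\xi\in\mathbb F_2^n$ uniformly, and let $e\in\mathbb F_2^{3n}$ have independent entries that are 1 with probability $p$. Then no randomized polynomial time algorithm distinguishes $(B,B\xi+e)$ from a uniform pair $(B,b)$ with advantage $1/n^{O(1)}$.

The matrix distribution and the hybrid argument in the next proof are those of Alekhnovich's cryptosystem.

**4.1 Theorem (No Separable Superclass)**
*Under Hypothesis (LPN), none of the classes in Theorem 3.6 is tractable.*

**Proof.** Suppose that (a) is tractable. Given $(B,b)$, read as a 0/1 system, apply Lemma 2.1 to the map $\varphi$ of Section 3.2 and
$$R:=\{\sigma\in[0,1]^{3n}:\mathbf 1^{\rm T}\sigma\le4pn\}.$$
Say that $(B,b)$ *passes* if outcome (i) occurs.

If $b=B\xi+e$, then $e\in R$ with probability $1-o(1)$, and $\varphi(e)\in P_{\rm ASP}$ by Lemma 3.3. This excludes outcome (ii). Such pairs therefore pass with probability $\gamma=1-o(1)$.

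For $0\le h\le n$ consider the following distribution. The vector $b$ and the matrix $T$ of the first $2n$ rows of $B$ are uniform. For $l\le h$, row $2n+l$ is $\varepsilon_l^{\rm T}T$, where the $\varepsilon_l\in\mathbb F_2^{2n}$ are independent noise vectors of rate $p$. The remaining rows are uniform. Let $\gamma_h$ be the probability of passing. The case $h=0$ is the uniform distribution.

We claim that $\gamma_n=o(1)$. The rows in $I_l:=\operatorname{supp}(\varepsilon_l)\cup\{2n+l\}$ add up to zero modulo 2, and the sets $I_l$ are odd independently with probability $\frac12$. By Chernoff bounds, with probability $1-o(1)$ at least $n/3$ of them are odd and no row belongs to more than $2pn$ of them. By Theorem 3.4 (i), a point $\sigma$ as in outcome (i) would then satisfy
$$\frac n3\le\sum_{l=1}^n\sigma(I_l)\le2pn\cdot4pn\le\frac{8n}{25},$$
which is false. This proves the claim.

We now have two distinguishers. The first reports "noisy parities" if its input passes. Its signed advantage is $\gamma-\gamma_0$.

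The second takes the first $2n$ rows $(G,g)$ of its input. Except with probability $2^{-n}$, the matrix $G$ has rank $n$. It chooses the columns of $T$ as a uniformly random basis of the orthogonal complement of the column space of $G$. Then $T$ is uniform among the matrices of rank $n$. The row $g^{\rm T}T$ has the form $\varepsilon^{\rm T}T$ for noisy parities, and it is uniform for uniform input.

The distinguisher picks $h\in\{1,\dots,n\}$ at random and samples from distribution $h$, using this $T$ and using $g^{\rm T}T$ as row $2n+h$. It reports "noisy parities" if the result does not pass. Up to an error of $O(2^{-n})$, the result follows distribution $h$ in the first case and distribution $h-1$ in the second. The signed advantage is thus $(\gamma_0-\gamma_n)/n\pm O(2^{-n})$.

Run the first distinguisher with probability $1/(n+1)$ and the second otherwise. The advantage is $(\gamma-\gamma_n)/(n+1)\pm O(2^{-n})=(1-o(1))/(n+1)$, contrary to (LPN). $\square$

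### 4.2 Extended Formulations

The *size* of a linear or semidefinite extended formulation is its number of inequalities or the order of its matrix inequality. If a set $Q$ has such a formulation of size $r$, then any matrix of slacks of valid inequalities at points of $Q$ has nonnegative or positive semidefinite rank at most $r+1$, respectively (Yannakakis [1991], Gouveia, Parrilo & Thomas [2013]).

**4.2 Theorem (No Compact Relaxation)**
*Let $Q_N\supseteq P_{\rm ASP}$ satisfy all twofold ladder inequalities of $D_N$ with dicycles of length at most six. Then linear extended formulations of $Q_N$ have size $2^{\Omega(\sqrt N)}$, and the size of semidefinite ones is not bounded by a polynomial in $N$.*

**Proof.** Take the matching system $x(\delta(v))\le1$, $-x_f\le0$ of the complete graph on an even number $n$ of nodes. Each column has three odd entries, so $N=O(n^2)$. For a node set $W$ of odd cardinality, the rows of $W$ and of $\delta(W)$ form an odd set. By Theorem 3.4, its ladder has slack $(|F\cap\delta(W)|-1)/2$ at the image of a perfect matching $F$. Rothvoss [2017] proved that the matrix of the numbers $|F\cap\delta(W)|-1$ has nonnegative rank $2^{\Omega(n)}$. Other values of $N$ are reached by adding unused nodes.

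For the second claim we use two results. Lee, Raghavendra & Steurer [2015] show the following: if $f:\{0,1\}^h\to\mathbb R_+$ is fixed and has sum of squares degree $d+2$, then the matrix $(f(\xi_S))$, indexed by the $h$-subsets $S\subseteq\{1,\dots,n\}$ and by $\xi\in\{0,1\}^n$, has positive semidefinite rank $\Omega((n/\log n)^{d/4})$. By Grigoriev [2001], this degree is unbounded when $f$ is the number of violated equations, minus one, in the Tseitin system of a cubic expander. Such a system has three variables in each equation, and its equations add up to $0\equiv1 \pmod 2$.

Let $(B,b)$ list all parity equations on three out of $n$ variables. Then $N=O(n^5)$. The copy of a Tseitin system on $S$ is an odd set, and its ladder has slack $f(\xi_S)/2$ at $\varphi(e(\xi))\in P_{\rm ASP}$. Since $d$ can be arbitrarily large, no polynomial bound holds. $\square$

A recent preprint (OpenAI [2026]) states that the matrix $(|F\cap\delta(W)|-1+\rho)$ has positive semidefinite rank $2^{\Omega(n)}$ for fixed $0<\rho<1$. Granting this, the first argument gives $2^{\Omega(\sqrt N)}$ in the semidefinite case as well.

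The result nearest to Theorem 4.1 is due to Del Pia [2026], who derives the hardness of 0/1 programs of Chvátal rank one from lattice problems. It concerns general Chvátal-Gomory cuts of a system that is part of the input. Here the polytope and the family of inequalities are fixed in advance.

## 5 General Möbius Ladders

Once a single arc may lie on three dicycles, condition (M4) can express the unsatisfiability of a formula. This removes the need for Hypothesis (LPN).

**5.1 Theorem (Superclasses of All Möbius Ladders)**
*The class of all Möbius ladder inequalities is tractable, for $P_{\rm ASP}$ or for $P_{\rm LOP}$, if and only if $\mathcal P=\mathcal{NP}$. Moreover, it is co-$\mathcal{NP}$-hard to decide whether dicycles that satisfy (M1)–(M3) also satisfy (M4).*

**Proof.** If $\mathcal P=\mathcal{NP}$, one can optimize, and hence separate, over both polytopes. For the other claims, take a formula in conjunctive normal form with three literals per clause.

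*The digraph.* We use a ring in which one chord $c_0$ lies in three sets. These divide the other sets into three *zones*, each of even length, so that $k$ is odd. Number the sets of a zone $1,\dots,2h$ and its elements $u_i$ correspondingly $0,\dots,2h$. Call an element *even* or *odd* according to its number.

For each variable $j$, insert a chord $c_j$ into two sets of the first zone, the earlier with an odd and the later with an even number. The stretch between them is the *interval* of $j$. We choose these intervals disjoint.

For each clause we *mark* six elements. Three stand for its literals. Each of them lies in the interval of its variable, and it is even for a positive and odd for a negative literal. The other three are *guards*: one even element in each zone, outside all intervals. With zones of linear length, we can keep all marked elements and triples at mutual distance at least five.

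Form the digraph of this ring. For each clause with marked elements $g_1,\dots,g_6$, identify $g_l^+$ with $g_{l+1}^-$ (indices modulo 6). The six element arcs then form a *clause dicycle*. Let $M$ be the resulting arc set. The $C(K_i)$ remain dicycles with union $M$, and they satisfy (M1) and (M2) with $P_i=\{a_{u_i}\}$.

*Claim. Let a set $S$ of elements meet all $K_i$ with $i\ne j$. Suppose that every clause has a guard whose two neighbors are in $S$. Then every dicycle of $M\setminus S$ is $C(K_j)$ or a clause dicycle.*

For dicycles that avoid the identified nodes, this is Lemma 3.2 (i). Any other dicycle $C$ leaves each of its identified nodes either on a marked arc, or on a connector from $g^+$ to a neighbor $u$ of a marked element $g$.

In the latter case $C$ traverses $a_u$ and must then go to $g^-$. Indeed, if it went on to the next element $u'$, it could not return to $u^-$ and would also traverse the element $u''$ after that. Then $S$ would miss the two sets $\{u,u'\}$ and $\{u',u''\}$.

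Hence $C$ moves on the six identified nodes of one clause, forward on marked arcs and backward through their neighbors. It cannot go backward all the way around, because of the guard. If it goes forward all the way, it is the clause dicycle. If it takes one step forward and one back, it is the dicycle of a pair, which must be $K_j$. This proves the claim.

*Condition (M3) holds.* The set $S:=\{u_{j+1},u_{j+3},\dots,u_{j+k-2}\}$ misses $K_j$ and meets every other set exactly once. Choose a set $K\ni c_0$ such that $K_j$ is neither $K$ nor in one of the two zones next to $K$. Membership in $S$ alternates in these zones. The two elements of $K\setminus\{c_0\}$ are even, and exactly one of them is in $S$. So $S$ contains all even elements of one zone and all odd elements of the other. Every clause thus has one guard in $S$ and another with both neighbors in $S$. By the claim, $C(K_j)$ is the only dicycle left.

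*Condition (M4) holds if and only if the formula is unsatisfiable.* The arc of $c_0$ lies on three of the $C(K_i)$, every other element arc on two, and every connector on one. A set of at most $(k-1)/2$ arcs that meets all $k$ dicycles must therefore consist of elements, contain $c_0$, and meet each $K_i$ exactly once.

Following the zones, we see that such sets $S$ correspond to the truth assignments, where $c_j\in S$ means that variable $j$ is true. Outside the intervals, $S$ contains the odd elements. Inside the interval of $j$, it contains the even elements if $c_j\in S$ and the odd ones otherwise, apart from those in a set already met by $c_j$. In particular, $S$ contains no guard but both neighbors of every guard. By the claim, $M\setminus S$ is acyclic if and only if $S$ contains a literal of every clause, that is, if and only if the assignment satisfies the formula.

*Separation.* Suppose that the class is tractable. Apply Lemma 2.1 to the identity map and
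$$R:=\{z\in[0,1]^{A_N}:z(M)\ge|M|-(k-1)/2\}.$$
If the formula is satisfiable, $R$ contains an acyclic arc set and a linear ordering, which excludes outcome (ii). If it is unsatisfiable, $M$ is a Möbius ladder whose inequality is violated throughout $R$, which excludes outcome (i). This decides satisfiability in polynomial time. $\square$

## 6 The Set Packing Problem

The frame of Section 3.2 also yields a set packing relaxation of every integer program. The relevant inequalities arise from odd cycles by adding chords.

Let $H$ be an odd cycle on $k$ nodes together with pairwise disjoint chords. If a graph $G$ contains the line graph of $H$ as a subgraph on a node set $W$, then
$$z(W)\le(k-1)/2$$
is valid for the stable set polytope $P_{\rm SSP}(G)$. This is the odd set inequality of Edmonds [1965] for $H$. We call it a *ring inequality*. Without chords it is an odd cycle inequality.

Let $G(\mathcal H)$ have the elements of $\mathcal H$ as its nodes, two of them being adjacent if they lie in a common set. Define $\psi:\mathbb R^m\to\mathbb R^U$ by $\psi_{v_i}(\sigma):=(1-\sigma_i)/2$ and $\psi_u(\sigma):=\mu(u)$ for all other elements.

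**6.1 Theorem (Set Packing Relaxation of an Integer Program)**
*The map $x\mapsto\psi(b-Bx)$ sends $P_{\rm IP}$ into $\check P_{\rm SSP}(G(\mathcal H))$, and every $\{0,\frac12\}$-cut is the expansion of a ring inequality. The ring inequalities of arbitrary graphs are tractable if and only if the classes of Theorem 3.6 are. Under Hypothesis (LPN) they are not.*

**Proof.** Change one rule of the random labeling: give $v_i$ label 1 if and only if both of its neighbors have label 0. This happens with probability $(1-e_i)/2$. The elements with label 1 now form a stable set with expected incidence vector $\psi(e(\xi))$. The inclusion follows as in Lemma 3.3.

For an odd set $I$, take the ring from the proof of Theorem 3.4. Its sets are the nodes, and its elements the edges, of an odd cycle with disjoint chords. If $W$ is its set of elements, (1) gives $\sum_{u\in W}\psi_u(\sigma)=(k-\sigma(I))/2$. The ring inequality thus expands to $\sigma(I)\ge1$.

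Tractability of the ring inequalities now implies (b), exactly as in the step (a)⇒(b) of Theorem 3.6. Conversely, a ring inequality is the $\{0,\frac12\}$-cut obtained from the $k$ edge and triangle inequalities that belong to the nodes of $H$. These inequalities and the bounds form a system of polynomial size with integer hull $P_{\rm SSP}(G)$. The last claim follows from Theorem 4.1. $\square$

When $G$ is itself a line graph, the algorithm of Padberg & Rao [1982] separates a superclass of the ring inequalities. Under Hypothesis (LPN), this does not extend to line graphs that occur as subgraphs of an arbitrary graph.
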